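# Sharp information thresholds between predictive and uplift modeling in Gaussian and stratified populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhelst, Petit, Verbeke and Bontempi found in simulations that a model of the untreated outcome can target better than an uplift model when the features carry little mutual information. We determine when the predictive approach is optimal among all learners and all experiments of the same size, including adaptive ones. We use their Gaussian probit model with $n$ features, $N$ individuals, known base rates and constant costs, in the limit where $n/N\to0$ and the information is of order $n/N$. We compute the minimax regret, with its constant, for every treatment rate. Under bounds on the information about each outcome, the control bound being the larger, there are three phases. In the first, the best experiment treats nobody and the predictive approach is minimax. In the second, a biased score trained on an unbalanced experiment is minimax. Only in the third is the uplift approach minimax. When $n\to\infty$ and the two arms have equal stakes, the transitions occur where the bound on $NI(x;y_1)/n$ equals $1/\sqrt3-1/2$ and $(\sqrt5-1)/4$. For $n\to\infty$ we also give a learner that needs no information bounds and is optimal on each population up to rotation. Finally, we prove an exact finite-sample counterpart for stratified populations with no budget and a treatment that breaks even at outcome probabilities $1/2$.

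**Keywords:** Uplift modeling, Minimax regret, Mutual information, Experimental design

## 1 Introduction

A company that wants to retain customers can target those most likely to leave, or those most likely to respond to an offer. The first strategy, the predictive approach, needs only untreated customers. The second, the uplift approach, needs an experiment. Field studies favor the second (Ascarza 2018; Devriendt et al. 2021), but the lower variance of the first can outweigh its bias (Fernández-Loría and Provost 2022).

Verhelst et al. (2023) asked which approach yields more profit. Their simulations point to four factors: estimator variance, costs and benefits, the distribution of the potential outcomes, and the mutual information between features and outcomes. In particular, the predictive approach often wins when the information is low.

A comparison of two estimators cannot settle the matter, since a better uplift estimator or a better experiment might reverse it. We therefore fix the number of individuals observed, and optimize over both the experiment and the learner. We find that below an explicit level of information, nothing improves on the predictive approach.

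Our contributions are the following. The first three concern the Gaussian model of Verhelst et al. in the low-information limit of Section 2.3.

- A formula for the minimax regret under symmetric convex restrictions on the two arms, in any dimension, for fixed and adaptive experiments (Section 3).
- Two sharp information thresholds, which delimit where the predictive and uplift approaches are minimax, and the optimal treated fraction between them (Section 4.1).
- When $n\to\infty$, the best attainable gain on each population up to rotation, a learner that attains it, and an exact criterion for the predictive approach to attain it (Section 4.2).
- An exact solution, at all sample sizes and information levels, of a stratified problem without a budget that breaks even at outcome probabilities $1/2$ (Section 4.3).

Section 2 gives the setting. Section 5 discusses the results and their limitations, Section 6 reviews related work, and Section 7 concludes. The theorems are proved in Appendices A to C.

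## 2 Background

### 2.1 Notation

We use the model of Verhelst et al. (2023, Section 4.2). The features are $x\sim\mathcal N(0,\mathrm{Id}_n)$. For the control arm $t=0$ and the treated arm $t=1$, the potential outcome is
$$y_t=\mathbb I[\lambda_t^\top x+\varepsilon\ge\eta_t],$$
where $\varepsilon\sim\mathcal N(0,1)$ is independent of $x$. The base rates $S_t=P(y_t=1)\in(0,1)$ are known, and the vectors $\lambda_t$ are not. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\zeta_t=\Phi^{-1}(S_t)$. Then
$$S_t(x):=P(y_t=1\mid x)=\Phi\big(\lambda_t^\top x+\zeta_t\sqrt{1+|\lambda_t|^2}\big).$$

Let $\mathrm{CB}_{yt}$ be the value of outcome $y$ under action $t$. We assume that it does not depend on $x$ and that $v_t=\mathrm{CB}_{0t}-\mathrm{CB}_{1t}>0$. The individual causal profit is
$$\pi(x)=\mathrm{CB}_{01}-\mathrm{CB}_{00}+v_0S_0(x)-v_1S_1(x).$$
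Information is measured in nats, and $|\cdot|$ is the Euclidean norm.

| Notation | Meaning |
|---|---|
| $\sigma_t=\sqrt{S_t(1-S_t)}$ | Standard deviation of $y_t$ |
| $c_t=v_t\sigma_t$, $c=(c_0,c_1)^\top$ | Stakes of the two arms |
| $e_t=(-1)^t(y_t-S_t)/\sigma_t$ | Signed outcome |
| $N$, $\delta=\sqrt{n/N}$ | Sample size, scale of the estimation error |
| $a_t=(-1)^t\varphi(\zeta_t)\lambda_t/(\sigma_t\delta)$ | Signal of arm $t$ |
| $A=[a_0,a_1]\in\mathbb R^{n\times2}$ | The population |
| $\rho\in(0,1)$ | Treatment rate of the campaign |
| $p_1=p$, $p_0=1-p$ | Fractions of the experiment in each arm |

A *campaign* is a measurable function $h:\mathbb R^n\to[0,1]$ with $\mathbb E[h(x)]=\rho$. Its *gain* is its normalized profit in excess of random targeting,
$$\mathrm{Gain}(h)=\frac{\mathbb E[\pi(x)h(x)]-\rho\,\mathbb E[\pi(x)]}{\delta\,\varphi(\Phi^{-1}(\rho))}.$$

**Definition 1.** A *learner* sees the features of $N$ independent individuals. It assigns each in turn to an arm, observes the outcome in that arm, and finally returns a campaign. Under the *design* $D=p$, the assignments are independent Bernoulli($p$) variables. Under $D=\mathrm{ad}$, they may depend on all the features, on past outcomes and on external randomness. The *regret* is the largest gain of any campaign minus the learner's expected gain.

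### 2.2 Uplift and predictive approaches

Let $W_p=\{w\in\mathbb R^2:\sum_tw_t^2/p_t\le1\}$. If $p_t=0$, we require $w_t=0$ and omit that term.

**Definition 2.** For $w\in W_p$, the *linear learner* $(p,w)$ uses design $p$ and computes
$$T=\frac1{\sqrt{nN}}\sum_{i=1}^N\frac{w_{t_i}}{p_{t_i}}\,e^{(i)}x_i+\Big(1-\sum_t\frac{w_t^2}{p_t}\Big)^{1/2}\frac{Z'}{\sqrt n}.$$
Here $e^{(i)}$ is the observed signed outcome, and $Z'$ is an independent standard normal vector. The learner targets the fraction $\rho$ of the population with the highest score $T^\top x$.

The last term of $T$ vanishes in the three cases of main interest.

- The *predictive approach* has $p=0$ and $w=(1,0)$. It ranks by a linear estimate of $S_0(x)$.
- The *uplift approach* has $0<p<1$, and $w$ is the positive multiple of $c$ on the boundary of $W_p$. It ranks by a linear, inverse-propensity-weighted estimate of $\pi(x)$.
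- A *pooled learner* has $|w_0|+|w_1|=1$ and $p=|w_1|$. It combines the arms with weights $\pm1$, without correcting for their sizes.

The predictive approach is pooled. So is the uplift approach at the *Neyman fraction* $p=c_1/(c_0+c_1)$.

### 2.3 Low-information regime

In the *low-information regime*, $N\to\infty$ while $S_0,S_1,\mathrm{CB},\rho$ are fixed and $A$ stays bounded. Either $n$ is fixed, or $n\to\infty$ with $n/N\to0$. In the second case, a subscript $n$ on a limiting quantity is read as $\infty$.

**Result 1.** The following hold uniformly over bounded $A$. Every campaign has a vector $d_h$ with $|d_h|\le1$, not depending on $A$, such that
$$\mathrm{Gain}(h)=\langle Ac,d_h\rangle+O(\delta).\tag{1}$$
Ranking by $T^\top x$ gives $d_h=T/|T|$. Moreover,
$$\frac{2N}nI(x;y_t)=|a_t|^2+o(1).\tag{2}$$
If $S_0>S_1$ and $q=\sqrt{S_1(1-S_0)/(S_0(1-S_1))}$, then
$$\frac{2N}nI(x;y_1\mid y_0)=\frac{|a_1+qa_0|^2}{1-q^2}+o(1).\tag{3}$$

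*Proof.* Taylor's formula gives
$$m_t(x):=\mathbb E[e_t\mid x]=\delta\,a_t^\top x+O\big(\delta^2(1+(a_t^\top x)^2)\big),\tag{4}$$
and $\pi-\mathbb E\pi=c_0m_0+c_1m_1$. Put $d_h=\mathbb E[xh(x)]/\varphi(\Phi^{-1}(\rho))$. The component of $d_h$ along a unit vector is largest for the half-space in that direction, where it equals one. This proves (1).

Equation (2) follows from $\mathrm{KL}(S_t(x)\|S_t)=m_t^2/2+O(|m_t|^3)$.

If $S_0>S_1$, the event $S_1(x)>S_0(x)$ has probability $e^{-\Omega(1/\delta^2)}$ and is negligible. Outside it, $(y_0,y_1)$ takes three values. On these values, $e_0$ and $e_1$ span the centered functions and have limiting correlation $-q$. The second-order expansion of the divergence thus gives
$$2I(x;y_0,y_1)=\frac{\mathbb E[m_0^2+2qm_0m_1+m_1^2]}{1-q^2}+o(\delta^2).$$
Subtracting $2I(x;y_0)$ gives (3). ∎

By data processing, $I(x;y_t)$ is nondecreasing in $|\lambda_t|$. Hence $A$ is bounded exactly when both informations are $O(n/N)$. At this scale, signal and estimation error are comparable.

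## 3 Minimax regret

### 3.1 Learning curve

For a unit vector $\theta$ and a standard normal $Z\in\mathbb R^n$, let $X=s\theta+Z/\sqrt n$ and define
$$g_n(s)=\mathbb E\frac{\langle\theta,X\rangle}{|X|},\qquad\psi_n(s)=1-g_n(s),\qquad\mathcal E_n(s)=-\frac{s\,\psi_n'(s)}{\psi_n(s)}.$$
The *learning curve* $\psi_n(s)$ is the fraction of the available gain lost at signal strength $s$, and $\mathcal E_n$ is its elasticity. In the limit $n\to\infty$,
$$g_\infty(s)=\frac s{\sqrt{1+s^2}},\qquad\mathcal E_\infty=g_\infty+g_\infty^2.$$
Lemma 2 shows that $\mathcal E_n$ increases from $0$ to $1$ on an interval $[0,\bar s_n]$ and exceeds $1$ afterwards.

### 3.2 The minimax formula

Let $K\subset\mathbb R^2$ be compact, convex and symmetric about the origin, with nonempty interior. Define
$$\mathcal A(K)=\{A:A^\top\omega\in K\text{ for every unit vector }\omega\}.$$
This describes any family of bounds on norms of linear combinations of $a_0$ and $a_1$. By Result 1, it covers bounds on mutual information. To each design we attach a seminorm:
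$$\nu_p(z)=\sqrt{p_0z_0^2+p_1z_1^2},\qquad\nu_{\rm ad}(z)=\max(|z_0|,|z_1|).$$

**Theorem 1.** In the low-information regime, the minimax regret over $\mathcal A(K)$ under design $D\in[0,1]\cup\{\mathrm{ad}\}$ converges to
$$V_D=\max_{z\in K}\ \langle c,z\rangle\,\psi_n(\nu_D(z)).\tag{5}$$
A linear learner attains this limit, and its score does not depend on $\rho$. For $D=\mathrm{ad}$, a pooled learner attains it. In particular, $V_{\rm ad}=\min_pV_p$.

The right side of (5) involves only populations in which $a_0$ and $a_1$ are collinear. The main difficulty is that a learner which neglects one arm could be misled by a signal in that arm pointing in any other direction. Lemma 3 shows that, for the right weights, no such direction is worse than the collinear case.

In Sections 4.1 and 4.2, a learner is called *minimax* if its worst-case regret converges to $V_{\rm ad}$.

## 4 Uplift vs. predictive approach

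### 4.1 Three phases

Fix $\kappa_0,\kappa_1>0$. We consider the class of populations with $I(x;y_0)\le\kappa_0n/(2N)$ and a second bound, chosen from two options.

- **Marginal bound:** $I(x;y_1)\le\kappa_1n/(2N)$. In this case set $q=0$.
- **Conditional bound:** $I(x;y_1\mid y_0)\le\kappa_1n/(2N)$, where $S_0>S_1$. In this case take $q$ from Result 1.

The conditional bound limits what the features say about the treated outcome once the untreated outcome is known. Put
$$s_0=\sqrt{\kappa_0},\qquad s_1=\sqrt{\frac{1-q}{1+q}\,\kappa_1},\qquad\vartheta=\frac{c_0-qc_1}{c_0+c_1}.$$

**Theorem 2.** Assume $s_1<s_0$ and $\vartheta>0$. In the low-information regime, the pooled learner with $w=(1-p^*,p^*)$ is minimax over this class, where
$$p^*=\frac1{1+q}\left(1-\frac{\vartheta}{\min\{1,\mathcal E_n(s_1)\}}\right)_+.\tag{6}$$
No learner with a fixed design $p\ne p^*$ is minimax. Moreover:

1. The predictive approach is minimax if and only if $\mathcal E_n(s_1)\le\vartheta$.
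2. The uplift approach is minimax for some $p$ if and only if $\mathcal E_n(s_1)\ge1$. That $p$ is the Neyman fraction.

Under the marginal bound, $\vartheta>0$ always holds, and the case $s_1>s_0$ follows by exchanging the arms. Under the conditional bound, $\vartheta>0$ means $v_0S_0>v_1S_1$.

**Example 1.** Take the marginal bound and $c_0=c_1$. The thresholds on $\kappa_1/2$, which is the bound on $NI(x;y_1)/n$, are as follows.

| | Predictive approach is minimax up to | Uplift approach is minimax from |
|---|---|---|
| $n=1$ | $\approx0.102$ | $\approx0.283$ |
| $n\to\infty$ | $1/\sqrt3-1/2\approx0.077$ | $(\sqrt5-1)/4\approx0.309$ |

The second threshold is the same for all stakes, base rates and treatment rates.

**Example 2.** Take the conditional bound with $S_0=0.10$, $S_1=0.09$, $v_0=v_1$, $\kappa_0\ge240$ and $n\to\infty$. Then $q\approx0.943$ and $\vartheta\approx0.051$. The predictive approach is minimax up to $\kappa_1\approx0.08$, and the uplift approach only from $\kappa_1\approx21$. In the first phase, the worst-case regret of the predictive approach is below $0.047(c_0+c_1)$. That of the uplift approach exceeds $0.30(c_0+c_1)$ for every $p$.

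### 4.2 Individual populations

With many features, the worst case can be replaced by a statement about each population. Up to rotation, a population is described by $\Gamma=A^\top A$. By (2), $\Gamma_{tt}$ is the limit of $2NI(x;y_t)/n$. Also, $\Gamma_{01}=-r\sqrt{\Gamma_{00}\Gamma_{11}}$, where $r$ is the correlation between $\lambda_0^\top x$ and $\lambda_1^\top x$. Define
$$G(\Gamma)=\max_{|w_0|+|w_1|=1}\frac{c^\top\Gamma w}{\sqrt{1+w^\top\Gamma w}}.\tag{7}$$

**Theorem 3.** Consider the low-information regime with $n\to\infty$.

1. Fix $\Gamma$ and rotate the population uniformly at random. Every learner, even one that knows $\Gamma$ and assigns adaptively, has expected gain at most $G(\Gamma)+o(1)$.
2. A two-stage learner that does not know $\Gamma$ has expected gain $G(A^\top A)+o(1)$, uniformly over bounded $A$. It is therefore minimax over every $\mathcal A(K)$.
3. If $\Gamma c\ne0$, the predictive approach attains $G(\Gamma)$ if and only if
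$$\big|(\Gamma c)_1+c_1\det\Gamma\big|\le(\Gamma c)_0.\tag{8}$$

For equal stakes and nonzero informations, (8) reduces to $1-r^2\le1/\Gamma_{11}-1/\Gamma_{00}$. This is the limiting form of
$$\frac{2N}{n}\,(1-r^2)\ \le\ \frac1{I(x;y_1)}-\frac1{I(x;y_0)}.\tag{9}$$

Verhelst et al. instead train both approaches on one experiment with $0<p<1$, so that the predictive model uses only its control group. By Lemma 1, the two limiting gains are then
$$\frac{(\Gamma c)_0}{\sqrt{\Gamma_{00}+1/p_0}}\qquad\text{and}\qquad\frac{c^\top\Gamma c}{\sqrt{c^\top\Gamma c+c_0^2/p_0+c_1^2/p_1}}.$$
The first is larger exactly when $(\Gamma c)_0>0$ and
$$(\Gamma c)_0^2\,(c_0^2/p_0+c_1^2/p_1)-(c^\top\Gamma c)^2/p_0>c_1^2\,(c^\top\Gamma c)\det\Gamma.$$
The left side has degree two in $\Gamma$ and the right side has degree three. Scaling up the information can thus change the winner at most once, and only from predictive to uplift. This agrees with their simulation.

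### 4.3 Stratified populations in finite samples

The three phases also occur without Gaussian features, linear scores or limits. Let $x$ take finitely many values with arbitrary probabilities, and let $S_0(x)$ and $S_1(x)$ be arbitrary. The learner receives $m\ge1$ individuals from each stratum and may assign them adaptively. It then targets any set of strata, with no budget. We assume that
$$\pi(x)=v_0\big(S_0(x)-\tfrac12\big)-v_1\big(S_1(x)-\tfrac12\big),$$
which includes the case where profit equals uplift. The regret, now unnormalized, is $\mathbb E[\pi(x)_+]-\mathbb E[\pi(x)h(x)]$.

Let $J(s)$ be $\log2$ minus the entropy of a Bernoulli($(1+s)/2$) variable. For $0<s_1\le s_0\le1$, consider the populations with
$$\log2-H(y_t\mid x)\le J(s_t),\qquad t=0,1.\tag{10}$$
The left side equals $I(x;y_t)$ when $S_t=1/2$.

For $|s|\le1$, let $\Psi(s)$ be the probability that the majority of $m$ independent signs of mean $s$ is negative, with ties broken by a fair coin. Let $\mathcal E(s)=-s\Psi'(s)/\Psi(s)$, with $\mathcal E(1)=\infty$, and let $\vartheta=v_0/(v_0+v_1)$.

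**Theorem 4.** In this setting, for every $m$ and every number of strata, the minimax regret over (10) is exactly
$$\frac12\max_{0\le s\le s_0}\big(v_0s+v_1\min\{s,s_1\}\big)\Psi(s).$$
It is attained by treating each individual independently with probability
$$p^*=\big(1-\vartheta/\min\{1,\mathcal E(s_1)\}\big)_+$$
and targeting the strata in which a majority of individuals have $y\ne t$, with fair ties. A learner that treats nobody can attain it if and only if $\mathcal E(s_1)\le\vartheta$.

## 5 Discussion and limitations

Under the assumptions of Theorem 2, the choice of method comes down to the number $\mathcal E_n(s_1)$.

- If it is at most $\vartheta$, observe only untreated individuals and rank by predicted risk.
- If it lies between $\vartheta$ and $1$, treat less than the Neyman fraction and pool the arms without reweighting.
- If it is at least $1$, use the Neyman fraction and the uplift approach.

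Each factor identified by Verhelst et al. appears in (6). Information and variance enter through $NI/n$. Costs enter through $\vartheta$, and the distribution of the potential outcomes through $\vartheta$ and $q$. The treatment rate does not enter.

The optimality of the predictive approach concerns how to spend $N$ observations. It does not mean that treated observations already collected should be discarded. For an existing experiment, Theorem 1 with $D=p$ gives the minimax learner.

Theorems 1 to 3 are asymptotic and rely on the Gaussian probit model. They do not cover information of constant order or costs that vary across individuals. The conditional information in Theorem 2 depends on the common noise $\varepsilon$, a modeling assumption that experiments cannot test. Theorem 4 covers all information levels, but it needs equal stratum sample sizes, no budget, and break-even at $1/2$.

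## 6 Related work

### 6.1 On minimax treatment choice and design

For the choice between two treatments without restrictions on the outcome means, Schlag (2006) and Stoye (2009) found exact minimax rules. The case $s_0=s_1=1$, $v_0=v_1$ of Theorem 4 is theirs. Hirano and Porter (2009) developed the local asymptotic theory, and Adusumilli (2022) proved that Neyman allocation is minimax among adaptive designs. Koch et al. (2026) obtain an exact minimax regret for many parallel decisions with weak signals. Our first two phases show how information bounds change the optimal design.

With convex restrictions and a fixed experiment, Stoye (2012) and Yata (2021) solved the choice between two actions. Yata uses the hardest one-dimensional subproblem of Donoho (1994). For $n=1$ and fixed $p$, the limit problem in Theorem 1 is a case of Yata's theorem. Our tangent construction and the added noise in Definition 2 follow that line of work. What is new is the solution for a sphere of targeting rules in every dimension, together with the design. Known results for richer targeting problems give rates or upper bounds on the maximum regret (Kitagawa and Tetenov 2018; Athey and Wager 2021; Ishihara and Kurisu 2022).

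With a known Gaussian prior, it can be optimal to sample a single source at first (Liang et al. 2022), and Bayesian linear design reduces to a lasso with a squared penalty (Sagnol and Pauwels 2019). The algebra behind (7) is of this kind. Theorem 3 shows that this value can be attained without a prior and cannot be exceeded adaptively. Its pilot stage estimates inner products as in Dicker (2014) and Kong and Valiant (2018).

### 6.2 On uplift vs. predictive approaches

Fernández-Loría and Provost (2022) compare two given estimators through their bias and variance. Athey et al. (2023) find gains from hybrid models in a field experiment. Fernández-Loría, Hou and Loría (2022) study when experimental estimates improve on baseline predictions. These works compare particular rankings, whereas our lower bounds hold for all learners and designs. The pooled learner is a version of the class transformation of Jaśkowski and Jaroszewicz (2012), used here without rebalancing the arms.

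## 7 Conclusion

In the two models studied, mutual information determines when a causal experiment is the best use of a sample. Below one explicit threshold, the predictive approach is minimax among all experiments and learners. Above a second, the uplift approach is minimax. A single family of pooled learners connects them. The Gaussian model with information of constant order, and the stratified model with a budget, remain open.

## Appendix A. Proof of the minimax formula

We drop the subscript $n$ from $g$, $\psi$, $\mathcal E$ and $\bar s$. For $b\in\mathbb R^n$, let $M(b)=g(|b|)\,b/|b|$, with $M(0)=0$.

**Lemma 1.** For each linear learner, $\big|\mathbb E[T/|T|]-M(Aw)\big|\to0$, uniformly over bounded $A$. The convergence is also uniform over pooled learners.

*Proof.* By rotation invariance and compactness, we may assume that the columns of $A$ lie in the span of the first $\min(n,2)$ coordinates, and that $A,p,w$ converge. Let $P$ be the projection on that span.

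By (4), $\mathbb E[PT]=Aw+O(\delta)$. The multipliers $(w_{t_i}/p_{t_i})e^{(i)}$ are bounded, and their second moment given $x_i$ tends to $\sum_tw_t^2/p_t$ in probability. By Lindeberg's theorem, $\sqrt n(PT-\mathbb E[PT])$ is asymptotically standard normal on the range of $P$.

The remaining feature coordinates are independent of the assignments, the outcomes and $PT$. Given these, $(\mathrm{Id}-P)T$ is centered normal with covariance $(1+o_P(1))(\mathrm{Id}-P)/n$.

For fixed $n$, it follows that $T$ converges in law to $Aw+Z/\sqrt n$. For $n\to\infty$, we have $PT\to Aw$ and $|(\mathrm{Id}-P)T|\to1$ in probability, while $(\mathrm{Id}-P)T/|T|$ has mean zero by symmetry. Bounded convergence concludes both cases. ∎

**Lemma 2.** For $1\le n\le\infty$, the function $\psi$ is positive, strictly decreasing and convex, with $\psi(0)=1$. There is $\bar s>0$ such that:

- $1/\psi$ is strictly convex on $[0,\bar s]$;
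- $\mathcal E$ increases strictly from $0$ to $1$ on $[0,\bar s]$, and $\mathcal E>1$ on $(\bar s,\infty)$.

Moreover, $\tau(s)=s\psi(s)/g(s)$ is nonincreasing on $(0,\infty)$.

*Proof.* For $n=\infty$, all claims but the last follow from the explicit formulas and from $1/\psi=1+s^2+s\sqrt{1+s^2}$.

For finite $n$, we use the variable $u=s\sqrt n$, which does not affect the claims. Insert $1/|X|=\sqrt{2/\pi}\int_0^\infty e^{-t^2|X|^2/2}\,dt$ with $X=u\theta+Z$, integrate over $Z$, and substitute $v=t/\sqrt{1+t^2}$. This gives
$$g=\sqrt{2/\pi}\;u\int_0^1(1-v^2)^{(n-1)/2}e^{-u^2v^2/2}\,dv=\mathbb E[2\Phi(uY)-1],$$
where $Y\in(0,1]$ satisfies $P(Y>v)=(1-v^2)^{(n-1)/2}$ for $0\le v<1$. Hence $f=g'$ is positive and strictly decreasing, and $\psi(u)=\int_u^\infty f$. This proves the first sentence.

Expanding the integral gives $f=\sum_kf_ku^{2k}$ with
$$(2k+2)(2k+n+2)f_{k+1}=-(2k+3)f_k.$$
Thus $f''+((n+1)/u+u)f'+3f=0$. The function $H=-uf'/f>0$ therefore satisfies
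$$uH'=u^2(3-H)+H(H-n),\qquad H\sim\frac{3u^2}{n+2}\quad(u\to0).\tag{11}$$

*Step 1: $H$ crosses $2$ exactly once.* While $H<2$, we have $uH'\ge u^2-2n$. So $H$ reaches $2$ at a first point $u_2$. Rewrite (11) as
$$u(H-2)'=(u^2+4-2n)+(H-2)(H+2-n-u^2).$$
Since $H'(u_2)\ge0$, the first term on the right is nonnegative at $u_2$ and positive afterwards. An integrating factor gives $H>2$ on $(u_2,\infty)$. There $u^2f$ decreases strictly, so $\psi(u)<uf(u)$ for $u\ge u_2$. That is, $\mathcal E>1$ on $[u_2,\infty)$.

*Step 2: $\chi=f^{-1/2}$ is convex on $[0,u_2]$.* We have $u\chi'/\chi=H/2$ and $2u^2\chi''/\chi=L$, where
$$L=uH'-H+\tfrac12H^2=u^2(3-H)-(n+1)H+\tfrac32H^2.$$
Near zero, $L\sim3u^2/(n+2)>0$. At a zero of $L$ in $(0,u_2]$, the two expressions for $L$ give
$$uH'=H(1-H/2),\qquad H(3H-u^2-n-1)=\tfrac32H^2-3u^2.$$
At such a point, therefore,
$$uL'=2u^2(3-H)+uH'(3H-u^2-n-1)=u^2\big(3-\tfrac H2\big)+\tfrac32H^2\big(1-\tfrac H2\big)>0.$$
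This is impossible at a first zero. So $L>0$ on $(0,u_2]$.

*Step 3: $R=1/\psi$ has $R''>0$ on $(0,u_2]$.* The tangent to $\chi$ at $u_2$ passes through the origin. By Step 1, $\chi$ lies strictly above this tangent beyond $u_2$. With Step 2, it follows that for $0<u\le u_2$ and $t\ge u$,
$$\chi(t)\ge\chi(u)+\chi'(u)(t-u),$$
with strict inequality for large $t$. Hence
$$\psi(u)=\int_u^\infty\chi^{-2}<\frac1{\chi(u)\chi'(u)}=\frac{2\psi'(u)^2}{\psi''(u)},$$
which is the inequality $R''(u)>0$.

Now $u\mathcal E'=\mathcal E(1-\mathcal E)+u^2R''/R$. By Steps 1 and 3, this is positive whenever $u>0$ and $\mathcal E\le1$. Both bullet points follow.

Finally, for every $n\le\infty$, the function $\tau(s)=s/(1/\psi(s)-1)$ is nonincreasing on $(0,\bar s]$ by convexity of $1/\psi$. Beyond $\bar s$, the product $s\psi$ decreases and $g$ increases. ∎

The next lemma reduces every geometric configuration to a collinear one.

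**Lemma 3.** Let $B\ge0$ and $C\ge B|\psi'(0)|$. Suppose that $(Cs+B)\psi(s)\le V$ for all $s\ge0$. Then for every $b\in\mathbb R^n$ and every unit vector $\omega$,
$$C\,\langle b,\omega-M(b)\rangle+B\,|\omega-M(b)|\le V.$$

*Proof.* Taking $s=0$ gives $B\le V$, which settles the case $b=0$. Otherwise let $s=|b|$ and $d=|\omega-M(b)|$, so that $d\ge\psi(s)$. Expanding $|\omega|^2=1$ around $M(b)$ gives
$$\langle b,\omega-M(b)\rangle=\frac s{2g(s)}\big(1-g(s)^2-d^2\big).\tag{12}$$

Suppose $d\ge1$. Since $g(s)\le s|\psi'(0)|$, the quantity (12) is at most $-(d-1)/|\psi'(0)|$. The left side of the claim is then at most $-B(d-1)+Bd=B\le V$.

Suppose $d<1$. Then $d=\psi(s')$ for some $s'\in(0,s]$. We have
$$1-g(s)^2-d^2=2\psi(s)-\psi(s)^2-d^2\le2\psi(s)(1-d).$$
So (12) is at most $\tau(s)g(s')\le\tau(s')g(s')=s'\psi(s')$. The left side of the claim is at most $(Cs'+B)\psi(s')\le V$. ∎

**Lemma 4.** Fix $z\in\mathbb R^2$ and a design $D$, and put $\nu=\nu_D(z)$. Let $A=\theta z^\top+A'$, where $A'$ is known and bounded, and $\theta$ is uniform on the unit sphere orthogonal to the columns of $A'$. Let $\hat\theta=\mathbb E[\theta\mid\text{data}]$. For every sequence of learners:

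1. If $n$ is fixed and $A'=0$, then $\mathbb E|\hat\theta|\le g_n(\nu)+o(1)$.
2. If $n\to\infty$, then $\mathbb E|\hat\theta|^2\le\nu^2/(1+\nu^2)+o(1)$.

*Proof.* The assignment probabilities do not depend on $\theta$. The likelihood is thus proportional to $\ell(\theta)=\prod_iP_\theta(y^{(i)}\mid x_i,t_i)$.

*Part 1.* If $D=\mathrm{ad}$, put $\gamma_i=(\nu^2-z_{t_i}^2)^{1/2}$. Otherwise put $\gamma_i=0$. We give the learner extra observations $\tilde y_i\sim\mathcal N(\delta\gamma_i\theta^\top x_i,1)$, which can only increase $\mathbb E|\hat\theta|$.

Let $P_0$ be the law of the data when $\theta$ is replaced by $0$, and let $\Lambda(\theta)$ be the likelihood ratio to $P_0$. The binary outcome $i$ contributes the factor $1+e^{(i)}m_{t_i}(x_i)$. Under $P_0$, given the features, the past and $t_i$, the variable $e^{(i)}$ has mean zero and variance one. By (4) and the martingale law of large numbers, for each $\theta$,
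$$\log\Lambda(\theta)=\theta^\top\Delta-\tfrac12n\nu^2+o_{P_0}(1),\qquad\Delta=\delta\sum_i\big(z_{t_i}e^{(i)}+\gamma_i\tilde y_i\big)x_i.$$
The conditional covariances of the terms of $\Delta$ sum to $\delta^2\sum_i(z_{t_i}^2+\gamma_i^2)x_ix_i^\top$. This tends to $n\nu^2\mathrm{Id}$ under either type of design. The martingale central limit theorem gives $\Delta\Rightarrow\mathcal N(0,n\nu^2\mathrm{Id})$.

Under $P_0\otimes d\theta$, the variable $\Lambda$ is nonnegative with mean one, and so is its limit in law. It is therefore uniformly integrable. Hence $\mathbb E|\hat\theta|=\mathbb E_0\big|\int\theta\Lambda(\theta)\,d\theta\big|$ converges to its value in the experiment $X=\nu\theta+Z/\sqrt n$. There the posterior mean is a nonnegative multiple of $X$, so that value is $g_n(\nu)$.

*Part 2.* We use a van Trees argument on the sphere (Gill and Levit 1995; Jupp 2010). Let $k\ge n-3$ be the dimension of the sphere and $\nabla$ its gradient. Write $S_t(x)=\Phi(\xi_t(x))$, and note that $|\lambda_t|$ is constant on the sphere.

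The terms of $\nabla\log\ell$ are martingale differences. The term of an individual in arm $t$ has conditional second moment
$$\delta^2z_t^2\,\frac{j(\xi_t(x_i))}{j(\zeta_t)}\,|x_i^\perp|^2,\qquad j=\frac{\varphi^2}{\Phi(1-\Phi)},$$
where $x_i^\perp$ is the projection of $x_i$ on the tangent space at $\theta$. Given $\theta$, the variable $|x_i^\perp|^2$ has mean $k$ and is independent of $(\xi_0(x_i),\xi_1(x_i))$. The function $j$ is bounded and continuous, and $\xi_t(x_i)\to\zeta_t$ in probability. Averaging over $t$ for a fixed design, or maximizing over $t$ for an adaptive one, gives
$$\mathbb E|\nabla\log\ell|^2\le nk\,(\nu^2+o(1)).$$

Let $\mu=\mathbb E|\hat\theta|^2=\mathbb E\langle\hat\theta,\theta\rangle$. Linear functions on the sphere are eigenfunctions of the Laplacian with eigenvalue $-k$. Integration by parts for each data set, followed by the Cauchy–Schwarz and Jensen inequalities, gives
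$$k\mu=\mathbb E\big\langle\hat\theta-\langle\hat\theta,\theta\rangle\theta,\ \nabla\log\ell\big\rangle\le\sqrt{\mu-\mu^2}\,\sqrt{nk(\nu^2+o(1))}.$$
Thus $\mu\le(1-\mu)(\nu^2+o(1))$. ∎

**Proof of Theorem 1.** Write $V=V_D>0$. Let $z^*$ attain (5), and put $s^*=\nu_D(z^*)$.

*Lower bound.* The populations $\theta z^{*\top}$ with $|\theta|=1$ belong to $\mathcal A(K)$. For uniform $\theta$, equation (1) shows that the average regret is at least $\langle c,z^*\rangle(1-\mathbb E|\hat\theta|)-o(1)$. By Lemma 4, this is at least $V-o(1)$.

*Upper bound.* We have $s^*\le\bar s$, since otherwise shrinking $z^*$ would increase (5). The function
$$F(s)=\max\{\langle c,z\rangle:z\in K,\ \nu_D(z)\le s\}$$
is concave and nonnegative. It satisfies $F\le V/\psi$, with equality at $s^*$. Let $Cs+B$ be the tangent to $V/\psi$ at $s^*$. Concavity gives $F(s)\le Cs+B$ for all $s\ge0$, and in particular $B\ge0$.

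Convexity of $1/\psi$ gives $(Cs+B)\psi(s)\le V$ on $[0,\bar s]$. This extends to all $s$, because both $\psi$ and $s\psi$ decrease beyond $\bar s$. Convexity also gives $C\ge V|\psi'(0)|\ge B|\psi'(0)|$. So Lemma 3 applies.

Let $W_{\rm ad}$ be the $\ell_1$ unit ball. For every design, $\nu_D(z)=\max_{w\in W_D}\langle w,z\rangle$. The bound on $F$ therefore reads
$$\max_{z\in K}\min_{w\in W_D}\langle c-Cw,z\rangle\le B.$$
By the minimax theorem, some $w\in W_D$ satisfies
$$\langle c-Cw,z\rangle\le B\quad\text{for all }z\in K.\tag{13}$$
Hence $|A(c-Cw)|\le B$ for all $A\in\mathcal A(K)$.

If $D=\mathrm{ad}$, then $s^*>0$, and (13) at $z^*$ gives $\langle w,z^*\rangle\ge s^*$. So $|w_0|+|w_1|=1$, and we choose $p=|w_1|$.

Run the linear learner $(p,w)$, and let $\omega$ be a unit vector along $Ac$. By (1) and Lemma 1, its regret is, up to a uniform $o(1)$,
$$\langle Ac,\omega-M(Aw)\rangle\le C\langle Aw,\omega-M(Aw)\rangle+B\,|\omega-M(Aw)|.$$
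By Lemma 3, this is at most $V$. ∎

## Appendix B. Proofs of the thresholds

**Proof of Theorem 2.** Let
$$K=\{z:|z_0|\le s_0,\ |z_1+qz_0|\le(1+q)s_1\}.$$
The information bounds keep $A$ bounded, since $I(x;y_1)\le I(x;y_0)+I(x;y_1\mid y_0)$. By (2) and (3), for each $\eta\in(0,1)$ the class eventually lies between $\mathcal A((1-\eta)K)$ and $\mathcal A((1+\eta)K)$. Both bounds in the proof of Theorem 1 change by $O(\eta)$ under these scalings. So Theorem 1 applies to the class with this $K$.

*Locating the maximizer.* Take $D=\mathrm{ad}$. Since $\langle c,z\rangle=(c_0-qc_1)z_0+c_1(z_1+qz_0)$, for $s\le s_0$ we have
$$F(s)=(c_0+c_1)\min\{s,\ s_1+\vartheta(s-s_1)\}.$$
This value is attained only at $z=(s,\min\{s,(1+q)s_1-qs\})$. For $s\ge s_0$, the function $F$ is constant.

On $[0,\bar s]$, the product $F\psi$ is a nonnegative concave function divided by a positive, strictly convex one. Its maximizer is therefore unique and is determined by the first-order condition. The elasticity $sF'/F$ equals $1$ to the left of $s_1$, and its right limit at $s_1$ is $\vartheta<1$. Hence:

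- $s^*=\bar s\le s_1$ if $\mathcal E(s_1)\ge1$;
- $s^*=s_1$ if $\vartheta\le\mathcal E(s_1)<1$;
- $s_1<s^*\le s_0$ if $\mathcal E(s_1)<\vartheta$.

*The optimal fraction.* Suppose $V_p=V_{\rm ad}$. Since $\nu_p\le\nu_{\rm ad}$, the point $z^*$ also attains $V_p$, and $\nu_p(z^*)=s^*$.

If $s^*>s_1$, then $|z_1^*|<s^*$, which forces $p=0$. Otherwise $z^*=(s^*,s^*)$, and this point can move both ways along $(1,-q)$ inside $K$. The derivative of the objective in that direction must vanish, which gives
$$\big(1-(1+q)p\big)\,\mathcal E(s^*)=\vartheta.$$
In all cases, $p=p^*$.

The pooled learner from Theorem 1 therefore has $|w_1|=p^*$. It satisfies $\langle w,z^*\rangle=s^*$, where $z_0^*=s^*$ and $-s^*<z_1^*\le s^*$. So $w=(1-p^*,p^*)$. Statement 1 follows, because $p^*=0$ exactly when $\mathcal E(s_1)\le\vartheta$.

*The uplift approach.* If $\mathcal E(s_1)\ge1$, then $p^*$ is the Neyman fraction, and the pooled learner is the uplift approach.

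Conversely, suppose that an uplift learner $(p,w)$ is minimax. Its limiting regret on $\theta z^{*\top}$ is $\langle c,z^*\rangle\psi(\langle w,z^*\rangle)$. So $\langle w,z^*\rangle\ge s^*$, and hence $w_0+w_1\ge1$. But $w_0+w_1\le(\sum_tw_t^2/p_t)^{1/2}=1$, with equality only at the Neyman fraction. Thus $p^*=p=c_1/(c_0+c_1)$, and (6) gives $\mathcal E(s_1)\ge1$. ∎

**Proof of Theorem 3.** Write $b\in\mathbb R^2$ as a multiple of a vector $w$ with $\|w\|_1=1$. Optimizing the multiple gives
$$c^\top\Gamma c-G(\Gamma)^2=\min_b\big\{(c-b)^\top\Gamma(c-b)+\|b\|_1^2\big\}.\tag{14}$$
By convexity, $b$ is a minimizer exactly when $k=\Gamma(c-b)$ satisfies
$$\|k\|_\infty=\|b\|_1,\qquad\langle k,b\rangle=\|b\|_1^2.\tag{15}$$

*Part 1.* If $\Gamma c=0$, every gain is $o(1)$. Otherwise a minimizer $b$ is nonzero, so $k\ne0$ and $Q=(c-b)^\top\Gamma(c-b)>0$. Put
$$\theta=A(c-b)/\sqrt Q,\qquad z=A^\top\theta=k/\sqrt Q,\qquad A'=A-\theta z^\top.$$
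Given $A'$, the vector $\theta$ is uniform on the unit sphere orthogonal to the columns of $A'$. Reveal $A'$ to the learner. By (1), its expected gain is at most $\mathbb E|A'c+\langle z,c\rangle\hat\theta|+o(1)$. By Lemma 4, the square of this expectation is at most
$$c^\top\Gamma c-\frac{\langle z,c\rangle^2}{1+\|z\|_\infty^2}+o(1).$$
By (15), $\langle z,c\rangle=(Q+\|b\|_1^2)/\sqrt Q$ and $\|z\|_\infty^2=\|b\|_1^2/Q$. The fraction thus equals $Q+\|b\|_1^2$, and (14) gives the claim.

*Part 2.* Take four pilot groups of $N'=\lceil Nn^{-1/4}\rceil$ individuals, two in each arm. In each group compute $(\delta N')^{-1}\sum_ie^{(i)}x_i$. This vector has mean $a_t+O(\delta)$ and covariance at most $O(n^{-3/4})\mathrm{Id}$. The inner product of two independent such vectors has variance $O(n^{-3/4}+n\cdot n^{-3/2})=o(1)$. These inner products therefore estimate every entry of $\Gamma$ consistently, uniformly over bounded $A$.

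Project the estimate on the positive semidefinite matrices, and choose $w$ to maximize (7) for it. Run that pooled learner on the remaining $(1-o(1))N$ individuals. By (1) and Lemma 1, its gain given the pilot is $c^\top\Gamma w/\sqrt{1+w^\top\Gamma w}+o(1)$. By uniform continuity, the expected gain is $G(\Gamma)+o(1)$. This matches or exceeds the limiting gain of every pooled learner, including the minimax one of Theorem 1.

*Part 3.* The vector $w=(1,0)$ attains (7) exactly when (14) has a minimizer $(b_0,0)$ with $b_0>0$. By (15), this means
$$b_0=\frac{(\Gamma c)_0}{1+\Gamma_{00}}>0,\qquad|(\Gamma c)_1-\Gamma_{01}b_0|\le b_0.$$
Multiply the second condition by $1+\Gamma_{00}$ and use $\Gamma_{00}(\Gamma c)_1-\Gamma_{01}(\Gamma c)_0=c_1\det\Gamma$. This gives (8).

Finally, (8) implies the first condition. Indeed, if $(\Gamma c)_0=0$, then $c_1(\Gamma c)_1=c^\top\Gamma c>0$, and (8) fails. ∎

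## Appendix C. Proof for stratified populations

**Proof of Theorem 4.** Put $b_0(x)=2S_0(x)-1$ and $b_1(x)=1-2S_1(x)$, so that $2\pi=v_0b_0+v_1b_1$. Let an individual vote $+1$ if $y\ne t$ and $-1$ otherwise. A vote in arm $t$ has mean $b_t(x)$.

Differentiating the binomial tail shows that $f=-\Psi'$ is proportional to $(1-s^2)^{\lfloor(m-1)/2\rfloor}$. So $f$ is log-concave and largest at $0$, and its tail integral $\Psi$ is log-concave.

Let $F(s)=v_0s+v_1\min\{s,s_1\}$, and let $s^*\in(0,1)$ maximize the log-concave function $F\Psi$ on $[0,s_0]$. Write $\Psi_*=\Psi(s^*)$.

*Lower bound.* Draw independent uniform signs $\omega_x$, and set
$$(b_0(x),b_1(x))=\omega_x\,(s^*,\min\{s^*,s_1\}).$$
These populations satisfy (10). A treated vote can be simulated from a control vote by replacing it with a fair sign with a fixed probability. Every adaptive learner can thus be simulated from $m$ control votes per stratum. The majority is the Bayes decision for $\omega_x$, and it errs with probability $\Psi_*$. The average regret is therefore at least $F(s^*)\Psi_*/2$.

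*Upper bound.* The function $J(s)=\sum_{j\ge1}s^{2j}/(2j(2j-1))$ is convex and increasing in $s^2$. By Jensen's inequality, (10) implies $\mathbb E[b_t(x)^2]\le s_t^2$.

Define
$$C=\frac{F(s^*)f(s^*)}{\Psi_*},\qquad B=F(s^*)-Cs^*,\qquad k_0=v_0-C(1-p^*),\qquad k_1=v_1-Cp^*.$$
Then $k_0,k_1\ge0$ and $k_0s_0+k_1s_1=B$. This follows from the first-order condition in each of three cases.

- If $\mathcal E(s_1)\ge1$, then $\mathcal E(s^*)=1$, $C=v_0+v_1$ and $k_0=k_1=B=0$.
- If $\vartheta\le\mathcal E(s_1)<1$, then $s^*=s_1$, $C=(v_0+v_1)\mathcal E(s_1)$, $k_0=0$ and $k_1=v_0+v_1-C$.
- If $\mathcal E(s_1)<\vartheta$, then $p^*=0$, $s^*\ge s_1$ and $C\le v_0$, with equality unless $s^*=s_0$.

Let $\omega(x)\in\{-1,1\}$ be the sign of $\pi(x)$, and put $u=\omega\cdot((1-p^*)b_0+p^*b_1)$. The majority rule decides against $\omega(x)$ with probability $\Psi(u(x))$. Twice its regret is
$$\mathbb E\big[\big(Cu+\omega(k_0b_0+k_1b_1)\big)\Psi(u)\big]\le C\,\mathbb E[u\Psi(u)]+B\sqrt{\mathbb E[\Psi(u)^2]}\le\mathbb E[\phi(u)],$$
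where
$$\phi(s)=Cs\Psi(s)+B\,\frac{\Psi(s)^2+\Psi_*^2}{2\Psi_*}.$$
Since $\phi(s^*)=F(s^*)\Psi_*$, it remains to show that $s^*$ maximizes $\phi$ on $[-1,1]$.

On $(-1,1)$ we have
$$\phi'/f=C(\Psi/f-s)-B\Psi/\Psi_*,$$
which vanishes at $s^*$. By log-concavity, $\Psi/f$ is nonincreasing. The derivative of $\phi'/f$ is thus at most $-C+Bf(0)/\Psi_*$.

Log-concavity also gives $(1/f)'\le1/\Psi\le1/\Psi_*$ on $[0,s^*]$. Integrating,
$$\frac B{C\Psi_*}=\frac1{f(s^*)}-\frac{s^*}{\Psi_*}\le\frac1{f(0)}.$$
So $\phi'/f$ is nonincreasing, and $s^*$ is a global maximizer of $\phi$.

*Learners that treat nobody.* If $\mathcal E(s_1)\le\vartheta$, then $p^*=0$ and the rule above is such a learner.

Otherwise $s^*\le s_1$ and $\mathcal E(s^*)>\vartheta$. Against the populations $\omega_x(s,s^*)$ with $0<s<s^*$, a learner that treats nobody has average regret at least $(v_0s+v_1s^*)\Psi(s)/2$. At $s=s^*$ this expression equals the minimax regret, and its derivative is
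$$\tfrac12(v_0+v_1)\Psi_*\,\big(\vartheta-\mathcal E(s^*)\big)<0.$$
A slightly smaller $s$ therefore gives a strictly larger regret. ∎
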